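# The Blindness of Batch Normalization Can Be Proved Without Its Jacobian

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a short proof of the theorem of Zhou *et al.* that batch normalization (BN) blocks three parts of the Taylor expansion of the loss: the first-order term, the diagonal second-order term, and the linearly correlated part of the off-diagonal term. We evaluate these terms instead of back-propagating them. The first two are constants, and the third is at an extremum by the Cauchy–Schwarz inequality. The exact gradient of the remaining off-diagonal part follows from a one-line identity. No derivative of the batch mean or variance is computed.

## 1 Introduction

Batch normalization [1] is a standard component of deep networks, and its side effects on training have been widely studied. Zhou *et al.* [2] found one such effect by expanding the loss around a fixed point, with gradient $\mathbf g$ and Hessian $\mathbf H$. They showed that layers below a BN operation receive no signal from $\mathbf g$, none from the diagonal of $\mathbf H$, and only part of the signal from its off-diagonal entries. Their proof derives the $n\times n$ Jacobian of the standardization on a batch of size $n$, differentiates each loss term, and multiplies out until the terms cancel.

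In this paper, **we obtain the same conclusions from the forward pass alone.** We use only that each standardized feature is a shifted and rescaled input with sum $0$ and squared norm $n$. Theorems 1, 2, and 3, numbered as in [2], then have the following reasons.

**1.** *The first-order term is constant, because the sum of each feature is fixed.*

**2.** *The diagonal second-order term is constant, because the sum of squares is fixed too.*

**3.** *The linearly correlated off-diagonal part is stationary, because no vector is more correlated with a feature than the feature itself. The other part is a fraction whose numerator vanishes at the current batch, so its denominator need not be differentiated.*

Section 3 gives the statements, and the Appendix gives complete proofs that rely on no cited result. We also make explicit one convention and the non-degeneracy conditions that [2] uses tacitly.

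## 2 Related work

The geometry of the forward pass is well known. Chiley *et al.* [3] and Sun *et al.* [4] described standardization as a map onto a sphere in the hyperplane of zero-mean vectors. Our starting identities (5) appear in Lemma 1 of [4]. Chiley *et al.* also observed that for batches of size two the output is piecewise constant, so that the gradient vanishes. The reading of a correlation as a cosine is classical.

The backward pass has a known geometric form as well. Tian [5] proved that it is a scaled orthogonal projection that removes the all-ones vector and the current activation. Liu [6] interpreted its output as a least-squares residual. Chiley *et al.* [3] derived the projection by multiplying the Jacobians of centering and rescaling, using the tangent space of the sphere. Doan *et al.* [7] recently derived it again by differentiating the batch statistics.

The shortest route to the theorems of [2] that we can assemble from this literature has three steps. One derives the projection formula, computes the gradient of each loss term with respect to the standardized features, and projects that gradient. Unlike that route, ours forms no Jacobian and no intermediate gradient. Theorems 1 and 2 become substitutions, and Theorem 3 needs one inequality and one identity. The conclusions belong to [2] and the geometry to the works above. Our contribution is the shorter argument.

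## 3 Blindness seen from the forward pass

Let $\mathbf X\in\mathbb R^{D\times n}$ hold $D$ features of $n$ samples, and let $\mathbf x_d\in\mathbb R^n$ be its $d$-th row, written as a column. Write $\mathbf 1\in\mathbb R^n$ for the all-ones vector. In training, the standardization phase of BN computes

$$
\mu_d=\tfrac1n\mathbf 1^\top\mathbf x_d,\qquad
\sigma_d=\tfrac1{\sqrt n}\|\mathbf x_d-\mu_d\mathbf 1\|,\qquad
\mathbf y_d=\frac{\mathbf x_d-\mu_d\mathbf 1}{\sigma_d}. \tag{1}
$$

As in [2], the stabilizing constant $\varepsilon$ is set to zero, so every $\sigma_d$ is assumed positive. The affine phase of BN and all later layers are counted as part of the loss. Let $\mathbf Y$ be the matrix with rows $\mathbf y_d^\top$, and let $\mathbf y^{(i)}\in\mathbb R^D$ be its $i$-th column.

• **Case 1: One loss function for the whole mini-batch.** Fix a point $\tilde{\mathbf y}\in\mathbb R^D$, and let $\mathbf g$ and $\mathbf H$ be the gradient and the symmetric Hessian of the loss there. Split $\mathbf H=\mathbf H^{\rm diag}+\mathbf H^{\rm off}$ into its diagonal and off-diagonal parts. Summing the Taylor expansions of the samples gives

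$$
\mathrm{Loss}^{\rm batch}=\mathrm{Loss}^{\rm constant}+\mathrm{Loss}^{\rm grad}+\mathrm{Loss}^{\rm diag}+\mathrm{Loss}^{\rm off}+R. \tag{2}
$$

Here $\mathrm{Loss}^{\rm constant}=n\,\mathrm{Loss}(\tilde{\mathbf y})$, the term $R$ is the sum of the remainders, and, for $\ast\in\{\mathrm{diag},\mathrm{off}\}$,

$$
\mathrm{Loss}^{\rm grad}=\sum_i(\mathbf y^{(i)}-\tilde{\mathbf y})^\top\mathbf g,\qquad
\mathrm{Loss}^{\ast}=\frac12\sum_i(\mathbf y^{(i)}-\tilde{\mathbf y})^\top\mathbf H^{\ast}(\mathbf y^{(i)}-\tilde{\mathbf y}).
$$

**Theorem 1** (proof in Appendix C). *For every batch, $\mathrm{Loss}^{\rm grad}=-n\,\tilde{\mathbf y}^\top\mathbf g$. Hence $\partial\,\mathrm{Loss}^{\rm grad}/\partial\mathbf X=\partial\,\mathrm{Loss}^{\rm constant}/\partial\mathbf X=\mathbf 0$.*

**Theorem 2** (proof in Appendix C). *For every batch, $\mathrm{Loss}^{\rm diag}=\frac n2\sum_d H_{dd}(1+\tilde y_d^2)$. Hence $\partial\,\mathrm{Loss}^{\rm diag}/\partial\mathbf X=\mathbf 0$.*

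For the off-diagonal term, fix a batch and a dimension $d$. Let $\mathbf h=(h_1,\dots,h_D)$ be the $d$-th row of $\mathbf H^{\rm off}$, so that $h_d=0$. Split each feature into a part along $\mathbf y_d$ and a part orthogonal to it:

$$
\mathbf y_j=\rho_j\mathbf y_d+\mathbf r_j,\qquad \rho_j=\mathbf y_j^\top\mathbf y_d/\|\mathbf y_d\|^2. \tag{3}
$$

The matrices $\mathbf Y^{\rm linear}$ and $\mathbf Y^{\rm non}$ of [2] have rows $\rho_j\mathbf y_d^\top$ and $\mathbf r_j^\top$, respectively. In the notation used there, $\mathbf r_j=\mathbf y_j-\|\mathbf y_j\|\cos(\mathbf y_j,\mathbf y_d)\,\mathbf o_d$, where $\mathbf o_d=\mathbf y_d/\|\mathbf y_d\|$.

Now replace the $d$-th input row by a variable $\mathbf x'$, with standard deviation $\sigma'$ and standardization $\mathbf y'$. Define

$$
L_d^{\rm linear}=\mathbf h\,\mathbf Y^{\rm linear}\,\mathbf y',\qquad
L_d^{\rm non}=\mathbf h\,(\mathbf Y^{\rm non}-\tilde{\mathbf y}\mathbf 1^\top)\,\mathbf y'. \tag{4}
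$$

The symbol $\partial/\partial\mathbf x_d$ means the gradient in $\mathbf x'$ at $\mathbf x'=\mathbf x_d$. Thus $\mathbf Y^{\rm linear}$ and $\mathbf Y^{\rm non}$ are held at their current values. They are treated in the same way in the proof of Theorem 3 in [2], and Section 4 shows that this convention is necessary.

**Lemma 1** (proof in Appendix B). *As functions of $\mathbf x'$, the quantities $\mathrm{Loss}^{\rm off}$ and $L_d^{\rm linear}+L_d^{\rm non}$ differ by a constant.*

**Theorem 3** (proof in Appendix C). *For every $d$,*

$$
\frac{\partial L_d^{\rm linear}}{\partial\mathbf x_d}=\mathbf 0,\qquad
\frac{\partial\,\mathrm{Loss}^{\rm off}}{\partial\mathbf x_d}=\frac{\partial L_d^{\rm non}}{\partial\mathbf x_d}=\frac1{\sigma_d}\sum_jh_j\mathbf r_j .
$$

*Consequently,*

$$
\frac{\partial^2L_d^{\rm linear}}{\partial\mathbf x_d\,\partial\mathbf h}=\mathbf 0,\qquad
\frac{\partial^2L_d^{\rm non}}{\partial\mathbf x_d\,\partial\mathbf h}=\frac1{\sigma_d}[\mathbf r_1,\dots,\mathbf r_D].
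$$

*The last matrix is nonzero if and only if some $\mathbf y_j$ is different from both $\mathbf y_d$ and $-\mathbf y_d$.*

In [2], this matrix is said to be nonzero without a condition. The condition cannot be dropped, since it fails whenever $n=2$ or $D=1$.

In the next statement, as in [2], $\mathbf g$ and the symmetric matrix $\mathbf H$ vary as free coefficients in (2). The function $R$ is held fixed and assumed differentiable. In the testing phase, $\mu_d$ and $\sigma_d$ are replaced by constants $\hat\mu_d$ and $\hat\sigma_d>0$.

**Corollary 1** (proof in Appendix C). *In training,*

$$
\frac{\partial^2\mathrm{Loss}^{\rm batch}}{\partial\mathbf X\,\partial\mathbf g}=\mathbf 0,\qquad
\frac{\partial^2\mathrm{Loss}^{\rm batch}}{\partial\mathbf X\,\partial\mathbf H^{\rm diag}}=\mathbf 0,\qquad
\frac{\partial^2L_d^{\rm linear}}{\partial\mathbf x_d\,\partial\mathbf h}=\mathbf 0,
$$

*and $\partial^2\mathrm{Loss}^{\rm batch}/\partial\mathbf x_d\partial\mathbf h=\partial^2L_d^{\rm non}/\partial\mathbf x_d\partial\mathbf h$.*

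*In testing, the first displayed derivative is always nonzero. The second is nonzero exactly when $\mathbf Y\ne\tilde{\mathbf y}\mathbf 1^\top$. The third, defined for $\mathbf y_d\neq\mathbf 0$ and taken in the free entries $h_j$ with $j\ne d$, is nonzero exactly when $\mathbf y_j^\top\mathbf y_d\ne0$ for some $j\ne d$.*

**Why the blindness occurs.** Standardization fixes the very statistics that $\mathrm{Loss}^{\rm grad}$ and $\mathrm{Loss}^{\rm diag}$ measure. These terms therefore keep their values under any change of $\mathbf X$, however large. In testing, the batch mean and variance of $\mathbf y_d$ are free to move, and the effect disappears.

• **Case 2: A separate loss function for each sample.** Let sample $i$ have Taylor coefficients $\mathbf g^{(i)}$ and $\mathbf H^{(i)}$, with batch averages $\bar{\mathbf g}$ and $\bar{\mathbf H}$. Each Taylor term is linear in its coefficient. It therefore splits into a shared term, with coefficient $\bar{\mathbf g}$ or $\bar{\mathbf H}$, and an individual term, with coefficient $\mathbf g^{(i)}-\bar{\mathbf g}$ or $\mathbf H^{(i)}-\bar{\mathbf H}$.

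Our proofs work for any fixed vector $\mathbf g$ and any fixed symmetric matrix $\mathbf H$. All the statements above thus hold for the shared terms, which is the conclusion of [2] in this case. For the same reason, they hold for a symmetric finite-difference substitute for the Hessian.

## 4 Verification on an example

The two mechanisms in Theorem 3 can be checked by hand. Take $n=3$, $D=2$, $d=1$, $\tilde{\mathbf y}=\mathbf 0$, $H_{12}=1$, and

$$
\mathbf x_1=(1,0,-1)^\top,\qquad \mathbf x_2=(1,-1,0)^\top,\qquad \mathbf v=(1,-2,1)^\top .
$$

Then $\rho_2=\frac12$, and Theorem 3 predicts the gradient $\mathbf r_2/\sigma_1=\frac34\mathbf v$. Along the line $\mathbf x'=\mathbf x_1+t\mathbf v$, direct substitution gives

$$
L_1^{\rm linear}=\frac{3}{2\sqrt{1+3t^2}},\qquad L_1^{\rm non}=\frac{9t}{2\sqrt{1+3t^2}} .
$$

The first function has a maximum at $t=0$. The second has slope $\frac92=\frac34\|\mathbf v\|^2$ there, as predicted.

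The example also shows why the matrices in (4) must be held fixed. If the split (3) were recomputed along $\mathbf y'$ for each $t$, then $L_1^{\rm non}$ would vanish identically. The term $L_1^{\rm linear}$ would carry the whole slope $\frac92$, and the claim that its gradient vanishes would be false. The formula for $\partial\,\mathrm{Loss}^{\rm off}/\partial\mathbf x_d$ involves no such convention.

## 5 Conclusions and discussion

We have reproved Theorems 1–3 and Corollary 1 of [2] by showing that two loss terms are constant and a third is at an extremum. The further claim in [2] that the blocked off-diagonal part is large in trained networks is an experimental finding, and we do not address it.

*The role of $\varepsilon$.* Suppose that the denominator in (1) is $\sqrt{\sigma_d^2+\varepsilon}$. Each feature still sums to zero, so Theorem 1 is unchanged. Its squared norm becomes $n\sigma_d^2/(\sigma_d^2+\varepsilon)$. By (6) below, the value in Theorem 2 then changes by exactly $-\frac n2\sum_dH_{dd}\,\varepsilon/(\sigma_d^2+\varepsilon)$.

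## References

[1] S. Ioffe and C. Szegedy. Batch normalization: Accelerating deep network training by reducing internal covariate shift. *ICML*, 2015.

[2] Z. Zhou, W. Shen, H. Chen, L. Tang, and Q. Zhang. Batch normalization is blind to the first and second derivatives of the loss. arXiv:2205.15146, 2022. A later version appeared at *AAAI* 2024. Our numbering and comparisons refer to the 2022 preprint.

[3] V. Chiley, I. Sharapov, A. Kosson, U. Koster, R. Reece, S. Samaniego de la Fuente, V. Subbiah, and M. James. Online normalization for training neural networks. *NeurIPS*, 2019. arXiv:1905.05894.

[4] J. Sun, X. Cao, H. Liang, W. Huang, Z. Chen, and Z. Li. New interpretations of normalization methods in deep learning. *AAAI*, 2020. arXiv:2006.09104.

[5] Y. Tian. A theoretical framework for deep locally connected ReLU network. arXiv:1809.10829, 2018.

[6] Y. Liu. Normalization gradients are least-squares residuals. Manuscript, 2018.

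[7] N. P. Doan, C. Gu, and I. Alouani. Batch normalization amplifies memorization and privacy risks. arXiv:2605.24420, 2026.

## Appendix

### A Preliminary: standardized features

Definition (1) gives, for every batch and every $d$,

$$
\mathbf 1^\top\mathbf y_d=0,\qquad \|\mathbf y_d\|^2=n,\qquad \mathbf x_d=\mu_d\mathbf 1+\sigma_d\mathbf y_d. \tag{5}
$$

The first identity removes the cross terms from the following product, so for all $j$ and $k$,

$$
\sum_i(Y_{ji}-\tilde y_j)(Y_{ki}-\tilde y_k)=\mathbf y_j^\top\mathbf y_k+n\,\tilde y_j\tilde y_k. \tag{6}
$$

### B Proof of Lemma 1

By (6) and the symmetry of $\mathbf H$, the term $\mathrm{Loss}^{\rm off}$ equals $\sum_{j<k}H_{jk}\,\mathbf y_j^\top\mathbf y_k$ plus a constant. When row $d$ is replaced by $\mathbf x'$, the part that varies is $\sum_jh_j\,\mathbf y_j^\top\mathbf y'$. By (3), (4), and $\mathbf 1^\top\mathbf y'=0$, this part is the sum of

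$$
L_d^{\rm linear}=\Big(\sum_jh_j\rho_j\Big)\,\mathbf y_d^\top\mathbf y'
\qquad\text{and}\qquad
L_d^{\rm non}=\sum_jh_j\,\mathbf r_j^\top\mathbf y'. \tag{7}
$$

This proves the lemma. ∎

### C Proofs of Theorems 1, 2, 3, and Corollary 1

**Proof of Theorem 1.** By (5), $\sum_i\mathbf y^{(i)}=\mathbf 0$, so $\mathrm{Loss}^{\rm grad}=-n\,\tilde{\mathbf y}^\top\mathbf g$. Neither this value nor $n\,\mathrm{Loss}(\tilde{\mathbf y})$ depends on $\mathbf X$. ∎

**Proof of Theorem 2.** By (5), the sum (6) with $j=k=d$ equals $n(1+\tilde y_d^2)$. Multiply by $\frac12H_{dd}$ and sum over $d$. ∎

**Proof of Theorem 3.** By (7), it suffices to treat $\mathbf y_d^\top\mathbf y'$ and $\mathbf r_j^\top\mathbf y'$. Both are smooth in $\mathbf x'$ near $\mathbf x_d$, because $\sigma_d>0$.

By (5) and the Cauchy–Schwarz inequality,

$$
\mathbf y_d^\top\mathbf y'\le n,\quad\text{with equality at }\mathbf x'=\mathbf x_d .
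$$

The gradient at a maximum is zero, so $\partial L_d^{\rm linear}/\partial\mathbf x_d=\mathbf 0$.

The vector $\mathbf r_j=\mathbf y_j-\rho_j\mathbf y_d$ is orthogonal to $\mathbf 1$ and to $\mathbf y_d$, and hence to $\mathbf x_d$ by (5). Therefore

$$
\mathbf r_j^\top\mathbf y'=\frac{\mathbf r_j^\top(\mathbf x'-\mathbf x_d)}{\sigma'} .
$$

Since $\sigma'\to\sigma_d$ as $\mathbf x'\to\mathbf x_d$, the gradient of this function at $\mathbf x_d$ is $\mathbf r_j/\sigma_d$, by the definition of the derivative. With (7) and Lemma 1, this gives the gradients of $L_d^{\rm non}$ and $\mathrm{Loss}^{\rm off}$.

These gradients are linear in $\mathbf h$, and the mixed derivatives are their coefficients. Finally, $\mathbf r_j=\mathbf 0$ means that $\mathbf y_j$ is a multiple of $\mathbf y_d$. Their norms are equal, so this happens exactly when $\mathbf y_j=\pm\mathbf y_d$. ∎

**Proof of Corollary 1.** In (2), the coefficients $\mathbf g$, $\mathbf H^{\rm diag}$, and $\mathbf h$ occur only in $\mathrm{Loss}^{\rm grad}$, $\mathrm{Loss}^{\rm diag}$, and $\mathrm{Loss}^{\rm off}$, respectively. The training claims thus follow from Theorems 1–3.

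In testing, $\mathbf y'=(\mathbf x'-\hat\mu_d\mathbf 1)/\hat\sigma_d$ is affine in $\mathbf x'$. The gradients of $\mathrm{Loss}^{\rm grad}$, $\mathrm{Loss}^{\rm diag}$, and $L_d^{\rm linear}$ in $\mathbf x_d$ are therefore

$$
\frac{g_d}{\hat\sigma_d}\,\mathbf 1,\qquad
\frac{H_{dd}}{\hat\sigma_d}\,(\mathbf y_d-\tilde y_d\mathbf 1),\qquad
\frac1{\hat\sigma_d}\sum_{j\ne d}h_j\rho_j\,\mathbf y_d .
$$

Reading off the coefficients of $g_d$, $H_{dd}$, and $h_j$ gives the three testing claims. ∎
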